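\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{remark}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A direct convergence proof for kernel-based\\
learning in non stationary environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Kernel ridge regression is often applied to data whose input locations are
correlated and follow distributions that change over time. Giaretta, Bisiacco
and Pillonetto showed that it remains uniformly consistent, with an explicit
learning rate, if the regression function is smooth and certain covariances
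are summable. We give a simpler proof. The optimality condition, tested along
the estimation error, yields a scalar identity, and the Cauchy--Schwarz
inequality turns it into an error bound valid for every realization of the
data. Two variance computations then give consistency and the same rate. No
auxiliary estimator, resolvent or approximation theorem is needed. The proof
also shows that smoothness need not be assumed over the convex hull of the
sampling densities, and that no covariance condition is required when these
densities are conditional on the past.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{S}{uppose} that an agent visits points $x_1,x_2,\ldots$ of a set
$X$ and records
\begin{equation}\label{model}
y_i=\mu(x_i)+\nu_i,\qquad i=1,2,\ldots,
\end{equation}
where the $\nu_i$ are zero-mean errors. Its task is to recover the regression
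function $\mu$. A standard tool is kernel ridge regression, that is, least
squares penalized by the squared norm of a reproducing kernel Hilbert space
(RKHS) \cite{SC}.

For independent and identically distributed inputs, learning rates can be found
e.g.\ in \cite{SZ,CDV}, and an elementary analysis in \cite{MR}. Dependent
inputs that possess some form of limiting distribution are treated in
\cite{SZMarkov,SHS,MTS}. An agent that keeps revising its exploration rule need
not have such a limit. Giaretta, Bisiacco and Pillonetto
\cite[Proposition~3.1]{GBP} therefore let the sampling density move freely in a
set $\Ps$, and obtain uniform convergence in probability together with a rate.
An earlier version of their result, with the same method of proof, is
\cite[Proposition~7]{Carron}.

Both proofs follow Smale and Zhou \cite{SZ}. At each instant they solve a
second, noise-free regularization problem, posed for the average of the
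densities used so far. The distance from its solution to $\mu$ is controlled by
an approximation bound taken from \cite{SZ}. The distance from its solution to
the estimate is controlled through closed forms of the two minimizers, a
resolvent bound, an a priori bound on the residual, and a variance computation
involving that residual.

Here we compare the estimate directly with $\mu$. Smoothness is used through
one inequality, \eqref{key} below, whose right side is affine in the sampling
density. It can thus be averaged over time and over any random mechanism that
selects the densities. Since it holds for every function in the RKHS, it can
then be applied to the estimation error itself.

The ingredients have precedents. Expressing smoothness as a bound on the inner
products of $\mu$ with other functions is the idea of variational source
conditions in inverse problems \cite{HKPS}, and \eqref{key} is an additive form
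of the inequality in \cite[Lemma~2(i)]{Andreev}. The closest argument known to
us in kernel regression is the improved basic inequality of Tuo, Wang and Wu
\cite[Section~2.4.2]{TWW}. It treats the case $r=1$ of
Assumption~\ref{smooth} for Mat\'ern kernels and quasi-uniform fixed designs,
using empirical process theory and a Sobolev sampling inequality. Our quantity
$\Delta$ is the Hilbert--Schmidt deviation of the empirical covariance
operator, a standard object \cite{CDV}, and we bound it by summing covariances
along a kernel expansion, as in \cite{Carron,GBP}. Our contribution is to
combine these ideas into a short proof of the non stationary result.

Section~\ref{prelim} fixes the setting, and Section~\ref{main} states and
proves the result. Section~\ref{examples} applies the argument to closed-loop
sampling. It also shows that the result fails without two uniform bounds that
are left implicit in \cite{GBP}. Brief conclusions follow.

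\section{Preliminaries}\label{prelim}

\subsection{Regularized least squares in RKHS}

Write $\Hs$ for the RKHS of a kernel $K$ on $X$, so that
$f(x)=\langle f,K(x,\cdot)\rangle_\Hs$ for $f\in\Hs$. Given $\gamma>0$, the
estimate $\hat\mu_t$ at instant $t$ is the unique minimizer over $\Hs$ of
\begin{equation}\label{J}
J_t(f)=\frac1t\sum_{i=1}^t\big(y_i-f(x_i)\big)^2+\gamma\|f\|_\Hs^2 .
\end{equation}

\subsection{Assumptions}

\noindent{\bf Kernel continuity.}
As in \cite{GBP}, $X$ is a compact subset of a Euclidean space, $K$ is
continuous, and
\[
K(x,a)=\sum_j\lambda_j\phi_j(x)\phi_j(a),\qquad \lambda_j>0,\qquad
\kappa^2:=\sum_j\lambda_j<\infty,
\]
with continuous and uniformly bounded $\phi_j$. After rescaling we may take
$|\phi_j|\le1$. Then $K(x,x)\le\kappa^2$, and so
$\sup_X|f|\le\kappa\|f\|_\Hs$. The map
$K(x,\cdot)\mapsto(\sqrt{\lambda_j}\phi_j(x))_j$ preserves inner products and
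hence extends to a linear isometry from $\Hs$ into $\ell^2$. If $(c_j)$ is the
image of $f$, the reproducing property gives
\begin{equation}\label{series}
f=\sum_jc_j\sqrt{\lambda_j}\,\phi_j,\qquad \sum_jc_j^2=\|f\|_\Hs^2 .
\end{equation}
This series converges absolutely and uniformly, because
$\sum_j|c_j|\sqrt{\lambda_j}\le\kappa\|f\|_\Hs$.

\medskip
\noindent{\bf Regression function smoothness.}
Let $\Ps$ be a set of probability densities on $X$. Each is non degenerate,
i.e.\ it gives positive mass to every nonempty open subset of $X$. For
$p\in\Ps$ put $\|f\|_p^2=\int_Xf^2p$. Let $s_j$ be the positive eigenvalues of
the operator $L_pf=\int_XK(\cdot,a)f(a)p(a)\,da$, with continuous
eigenfunctions $\psi_j$ orthonormal for $\|\cdot\|_p$. By the Mercer
representation of an RKHS \cite[Theorem~4.51]{SC}, the functions
$\sqrt{s_j}\psi_j$ form an orthonormal basis of $\Hs$. Thus, for
$f=\sum_jf_j\psi_j$ and $h=\sum_jh_j\psi_j$ in $\Hs$,
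\begin{equation}\label{mercer}
\langle h,f\rangle_\Hs=\sum_j\frac{h_jf_j}{s_j},\qquad
\|f\|_p^2=\sum_jf_j^2,\qquad
\|L_p^{-r}h\|_p^2=\sum_j\frac{h_j^2}{s_j^{2r}} .
\end{equation}

\begin{assumption}[smoothness]\label{smooth}
The function $\mu$ lies in $\Hs$ and, for some $\frac12<r\le1$ and
$\A_1<\infty$, satisfies $\|L_p^{-r}\mu\|_p\le\A_1$ for all $p\in\Ps$.
\hfill$\blacksquare$
\end{assumption}

In \cite{GBP} this bound is required on the whole convex hull $co\Ps$.

\medskip
\noindent{\bf Data generation.}
The location $x_i$ is drawn from a density $p_i\in\Ps$, which may itself be
random. All we use is that
\begin{equation}\label{drawn}
\E\,g(x_i)=\E\int_Xg\,p_i\qquad\text{for every continuous }g .
\end{equation}
This holds whether $p_i$ is the marginal density of $x_i$ or its conditional
density given some information.

\begin{assumption}[data generation]\label{data}
The errors $\nu_i$ are mutually independent and independent of the input
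locations, with $\E\nu_i=0$ and $\E\nu_i^2\le\sigma^2<\infty$. There is
$\A_2<\infty$ such that
\[
\sum_{k=0}^\infty\big|\mathrm{Cov}\big(g(x_i),g(x_{i+k})\big)\big|\le\A_2
\]
for all $i$ and all continuous $g$ with $|g|\le1$. \hfill$\blacksquare$
\end{assumption}

The covariance condition of \cite{GBP} concerns all $g$ with $\|g\|_p<q$ on
$co\Ps$, and its case $q=2$ contains ours. We have made two points explicit.
The constant $\A_2$ does not depend on $i$, which is how it is used in
\cite{GBP}. The noise variances are bounded, which is not stated there but is
needed in the second moment computation. Section~\ref{needed} shows that the
conclusion is false if either requirement is simply omitted.

\section{The main result}\label{main}

The next statement contains \cite[Proposition~3.1]{GBP} as well as the learning
rate obtained in its proof.

\begin{proposition}\label{prop}
Under Assumptions~\ref{smooth} and~\ref{data}, for all $t\ge1$ and $\gamma>0$,
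\begin{equation}\label{bound}
\Big(\E\|\hat\mu_t-\mu\|_\Hs^2\Big)^{1/2}\le
\frac{\sigma\kappa}{\gamma\sqrt t}
+\A_1\gamma^{r-\frac12}
\bigg(1+\frac{\kappa^2\sqrt{2\A_2}}{\gamma\sqrt t}\bigg)^{1/2}.
\end{equation}
If $\gamma\propto t^{-\alpha}$ with $0<\alpha<\frac12$, the right side is
$O\big(t^{-\min(\alpha(r-\frac12),\,\frac12-\alpha)}\big)$, and
\begin{equation}\label{uniform}
\sup_{x\in X}|\hat\mu_t(x)-\mu(x)|\longrightarrow0
\quad\text{in probability as }t\to\infty .
\end{equation}
\end{proposition}

\subsection{Proof of the main result}

Fix $t$ and $\gamma$, and set
\[
e=\hat\mu_t-\mu,\qquad
\xi=\frac1t\sum_{i=1}^t\nu_iK(x_i,\cdot),\qquad
N(f)=\Big(\frac1t\sum_{i=1}^tf(x_i)^2+\gamma\|f\|_\Hs^2\Big)^{1/2}.
\]
The derivative of $J_t$ at $\hat\mu_t$ in the direction $e$ is zero. This reads
$\frac1t\sum_i(e(x_i)-\nu_i)e(x_i)+\gamma\langle\mu+e,e\rangle_\Hs=0$, or
\begin{equation}\label{identity}
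N(e)^2=\langle\xi,e\rangle_\Hs-\gamma\langle\mu,e\rangle_\Hs .
\end{equation}
We bound each term on the right by a multiple of $N(e)$. The first is at most
$\|\xi\|_\Hs N(e)/\sqrt\gamma$.

For the second, take $p\in\Ps$ and $f\in\Hs$, and write $\mu=\sum_jm_j\psi_j$.
Use \eqref{mercer}, the Cauchy--Schwarz inequality, and the bound
$u^{2-2r}\le1+u$, valid for $u>0$ since $0\le2-2r\le1$:
\begin{equation}\label{key}
\gamma^2\langle\mu,f\rangle_\Hs^2
=\gamma^{2r}\bigg(\sum_j\frac{m_j}{s_j^r}
\Big(\frac\gamma{s_j}\Big)^{1-r}f_j\bigg)^2
\le\A_1^2\gamma^{2r}\Big(\int_Xf^2p+\gamma\|f\|_\Hs^2\Big).
\end{equation}
Put $p=p_i$, take expectations with $f$ fixed, and average over $i\le t$. By
\eqref{drawn}, this replaces $p$ with the average $\rho$ of the laws of
$x_1,\ldots,x_t$. Hence, for every $f\in\Hs$ and every realization of the data,
\begin{equation}\label{averaged}
\gamma^2\langle\mu,f\rangle_\Hs^2\le
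\A_1^2\gamma^{2r}\big(N(f)^2+D(f^2)\big),\qquad
D(g):=\int_Xg\,d\rho-\frac1t\sum_{i=1}^tg(x_i).
\end{equation}
Squaring the series \eqref{series} and using Cauchy--Schwarz again,
\begin{equation}\label{deviation}
D(f^2)=\sum_{j,k}c_jc_k\sqrt{\lambda_j\lambda_k}\,D(\phi_j\phi_k)
\le\Delta\|f\|_\Hs^2,\qquad
\Delta:=\Big(\sum_{j,k}\lambda_j\lambda_kD(\phi_j\phi_k)^2\Big)^{1/2}.
\end{equation}
Both inequalities hold for all $f$ at once, so we may take $f=e$. Since
$\|e\|_\Hs\le N(e)/\sqrt\gamma$, they give
$\gamma|\langle\mu,e\rangle_\Hs|\le\A_1\gamma^r\sqrt{1+\Delta/\gamma}\,N(e)$.
Insert the two bounds in \eqref{identity} and divide by $\sqrt\gamma N(e)$,
the case $e=0$ being trivial:
\begin{equation}\label{pathwise}
\|e\|_\Hs\le\frac{N(e)}{\sqrt\gamma}\le
\frac{\|\xi\|_\Hs}{\gamma}+\A_1\gamma^{r-\frac12}\sqrt{1+\frac\Delta\gamma}\,.
\end{equation}

It remains to use Assumption~\ref{data}. For continuous $g$ with $|g|\le1$ it
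gives
$\E D(g)^2=t^{-2}\sum_{i,l\le t}\mathrm{Cov}(g(x_i),g(x_l))\le2\A_2/t$.
It also makes the cross terms of $\E\|\xi\|_\Hs^2$ vanish. Therefore
\begin{equation}\label{variances}
(\E\Delta)^2\le\E\Delta^2\le\frac{2\A_2\kappa^4}{t},\qquad
\E\|\xi\|_\Hs^2=\frac1{t^2}\sum_{i=1}^t\E\big[\nu_i^2K(x_i,x_i)\big]
\le\frac{\sigma^2\kappa^2}{t}.
\end{equation}
Taking root mean squares in \eqref{pathwise} and using the triangle inequality
gives \eqref{bound}. If $\gamma\propto t^{-\alpha}$ with $0<\alpha<\frac12$,
then $\gamma\sqrt t\to\infty$ and the stated rate follows. Finally,
\eqref{uniform} follows from $\sup_X|e|\le\kappa\|e\|_\Hs$ and Markov's
inequality. \hfill$\blacksquare$

\section{Examples}\label{examples}

\subsection{Closed-loop sampling}

In \cite{Carron,GBP} the covariance condition is applied to functions built
from the auxiliary minimizer. When the densities are random, that minimizer
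depends on all of $p_1,\ldots,p_t$, and it cannot be treated as a fixed
function without a further argument. The proof above takes covariances only of
the fixed functions $\phi_j\phi_k$, so the issue does not arise. For the same
reason it covers an agent that chooses each density from its past measurements.

Let $(x_i,\nu_i)$ be adapted to a filtration $(\F_i)$, and let $p_i\in\Ps$ be
the conditional density of $x_i$ given $\F_{i-1}$. Keep
Assumption~\ref{smooth}, and in place of Assumption~\ref{data} suppose only
that
\[
\E[\nu_i\mid\F_{i-1},x_i]=0,\qquad \E\nu_i^2\le\sigma^2 .
\]
Average \eqref{key} over $p_1,\ldots,p_t$ without taking expectations. Then
\eqref{averaged}--\eqref{pathwise} hold with $\rho$ the random measure of
density $\frac1t\sum_ip_i$. For fixed $g$ with $|g|\le1$, the variable $D(g)$
is now an average of $t$ martingale differences of variance at most one, so
$\E D(g)^2\le1/t$. For $i<l$, conditioning on $\F_{l-1}$ and $x_l$ gives
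$\E[\nu_i\nu_lK(x_i,x_l)]=0$. Hence \eqref{variances} and
Proposition~\ref{prop} hold with $1$ in place of $2\A_2$, and no condition on
covariances is needed.

\subsection{The two uniform bounds}\label{needed}

In both examples $\Ps$ contains only the uniform density, and
$\gamma\propto t^{-\alpha}$ with $0<\alpha<\frac12$.

\medskip
\noindent{\bf Unbounded noise variances.}
Take $X=[0,1]$, $K\equiv1$, $\mu=0$, independent inputs, and independent
Gaussian errors with $\E\nu_i^2=i$. Then $\hat\mu_t$ is the constant
$\sum_{i\le t}\nu_i/(t(1+\gamma))$. It is Gaussian with variance tending to
$\frac12$, so \eqref{uniform} fails.

\medskip
\noindent{\bf A covariance bound depending on $i$.}
Take $X=[0,2\pi]$, $K(x,a)=\cos(x-a)$, $\mu=\cos$ and no noise. The functions
$\cos$ and $\sin$ form an orthonormal basis of $\Hs$, so
$\|f\|_\Hs=\sup_X|f|$. Assumption~\ref{smooth} holds because $L_p\mu=\mu/2$.
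Let $z_1,z_2,\ldots$ be independent and uniform on $X$. Put $t_0=0$ and
$t_n=2^{2^n}$ for $n\ge1$, and set $x_i=z_n$ for $t_{n-1}<i\le t_n$. For such
$i$ the sum of the covariances is at most $t_n\|g\|_p^2$, which is a finite
bound for each $i$.

Let $t=t_n$ with $n\ge2$. The unit vector $v=\sin(\cdot-z_n)$ vanishes at all
of $x_1,\ldots,x_t$ except possibly the first $t_{n-1}=\sqrt t$. Optimality of
$\hat\mu_t$ in the direction $v$ gives
$\frac1t\sum_ie(x_i)v(x_i)+\gamma\langle\mu+e,v\rangle_\Hs=0$, whence
\[
|\sin z_n|=|\langle\mu,v\rangle_\Hs|
\le\Big(1+\frac1{\gamma\sqrt t}\Big)\sup_X|e| .
\]
The factor in parentheses tends to one. The left side is almost surely positive
and its law does not depend on $n$. So \eqref{uniform} fails again.

\section{Conclusions}

The consistency result and learning rate of \cite{GBP} follow from the
optimality condition of the estimator, the Cauchy--Schwarz inequality and two
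variance bounds. Changes in the sampling distribution are handled by a single
averaging step, because smoothness is expressed by an inequality that is affine
in the density. The resulting bound \eqref{pathwise} holds for each realization
of the data, which is why the same proof serves for deterministic, random and
closed-loop choices of the densities.

\end{document}
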